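# Global Guarantees for Natural-Gradient Variational Inference Beyond the Gaussian Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural-gradient variational inference applies to any exponential family, but its global guarantees for general log-concave targets have been confined to Gaussian approximations. We determine exactly which conjugate families admit such a guarantee: the products of Gaussian and Gamma distributions. For these, we show that the variational objective is strictly convex in suitable coordinates, although the Gamma family is not a location-scale family. Natural-gradient descent therefore converges linearly from every initialization, without smoothness, strong convexity, projections or assumptions on the iterates. The result also covers Kronecker-factored covariances, and we give explicit rates for Gamma approximations. For every other conjugate family, including the Beta, Dirichlet and Wishart families, a mean-field approximation with two factors already has a spurious local minimum for some log-concave target.

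## 1 Introduction

Natural-gradient descent (NGD) gives a single update rule for variational inference (VI) over any exponential family (Amari, 1998; Salimans & Knowles, 2013; Khan & Rue, 2023). This generality is much of its appeal. One uses Gaussians for weights, Gammas for rates, Dirichlets for proportions and Wisharts for precision matrices, whether or not the model is conjugate.

The theory is much narrower. Kumar et al. (2025) analyzed Gaussian NGD for strongly log-concave targets, assuming bounded iterates. Lai & Chen (2026) removed that assumption and obtained affine-invariant rates. Sun et al. (2025) treated a projected stochastic method for mean-field Gaussians. Sklaviadis et al. (2026) describe a general convergence analysis of rules of this type as largely open.

The Gaussian results rest on one fact. A Gaussian sample is a linear function of the mean and a square root of the covariance, so the expectation of a convex loss is convex in these parameters (Challis & Barber, 2013). This argument does not apply to a family whose shape changes with its parameters. To our knowledge, even uniqueness of the optimum was unknown for Gamma approximations.

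We settle the question for all Diaconis–Ylvisaker conjugate families, with targets that are log-concave in the canonical parameter. Our contributions are as follows.

- **Convexity.** For Gamma factors with rate $b$, the objective is strictly convex in $(\mathbb E\log\theta,\log b)$ for every target that is log-concave in $\log\theta$. This holds jointly with Gaussian factors of full, diagonal or Kronecker-factored covariance (Theorem 1).
- **Convergence.** For these families, the natural-gradient flow and NGD converge exponentially to the unique optimum from every initialization (Theorem 2).
- **Rates.** For Gamma factors and smooth likelihoods, the flow needs time $O(\kappa\log(1/\varepsilon))$ and NGD needs $O(\kappa^2\log(1/\varepsilon))$ steps, plus a polynomial burn-in. Here $\kappa$ is a condition number (Theorem 3).
- **Converse.** No other conjugate family has a global guarantee. Each has spurious local minima with only two mean-field factors (Theorem 4).

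## 2 Variational Inference

Let $\pi(y)\propto e^{-V(y)}$ be the target density. Given a family $\mathcal Q$, VI minimizes the negative evidence lower bound
$$
\mathcal L(q)=\mathbb E_qV+\mathcal H(q),\qquad \mathcal H(q)=\mathbb E_q\log q .
$$
This equals $\mathrm{KL}(q\|\pi)$ up to a constant. We write $\Delta(q)=\mathcal L(q)-\inf_{\mathcal Q}\mathcal L$.

Let $D\subseteq\mathbb R^k$ be open and convex, and let $U:D\to\mathbb R$ be smooth with $\nabla^2U\succ0$. We require $U$ to be *steep*: $|\nabla U|\to\infty$ at every boundary point of $D$. The log-partition function of a regular minimal exponential family has these properties. The *conjugate family* $\mathcal Q_U$ of Diaconis & Ylvisaker (1979) consists of the densities
$$
q_{x,b}(y)\propto\exp\big(-b\,[U(y)-U(x)-\nabla U(x)^\top(y-x)]\big),\qquad y\in D, \tag{1}
$$
with mode $x\in D$ and concentration $b>0$.

| Likelihood | Canonical parameter $y$ | $U(y)$ | $\mathcal Q_U$ |
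|---|---|---|---|
| Gaussian, known variance | mean | $y^2/2$ | Gaussian |
| Poisson | log rate | $e^y$ | Gamma |
| Bernoulli | log odds | $\log(1+e^y)$ | Beta |
| Categorical | log ratios | $\log(1+\sum_je^{y_j})$ | Dirichlet |
| Gaussian, known mean | precision matrix | $-\log\det y$ | Wishart |

Conjugate priors and their likelihoods are log-concave in $y$. Convexity of $V$ in $y$ is thus the direct analogue of the usual assumption in Gaussian VI. We write $\mathcal Q_U^{\otimes n}$ for the mean-field family of products of $n$ members of $\mathcal Q_U$.

## 3 Background on NGD for VI

### 3.1 Natural-Gradient Flow and Descent

Let $\operatorname{grad}\mathcal L$ be the gradient in the Fisher metric, and let $G$ be its Fisher norm. The natural-gradient (NG) flow is $\dot q=-\operatorname{grad}\mathcal L$. Along it, $\frac{d}{dt}\mathcal L=-G^2$.

For an exponential family with natural parameter $\lambda$ and expectation parameter $\mu$, NGD is the Bayesian learning rule
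$$
\lambda_{t+1}=\lambda_t-\rho\nabla_\mu\mathcal L=(1-\rho)\lambda_t-\rho\nabla_\mu\mathbb E_{q_t}V. \tag{2}
$$
For a curved family, such as Kronecker-factored Gaussians, NGD means applying a fixed smooth retraction to $-\rho\operatorname{grad}\mathcal L$. Update (2) is itself of this form.

By *backtracking* we mean taking the largest $\rho\in\{1,\frac12,\frac14,\dots\}$ for which the new parameter is valid and $\mathcal L$ decreases by at least $\rho G^2/4$.

### 3.2 Gaussian–Gamma Families

Write $y=(y_0,y_1,\dots,y_n)\in\mathbb R^d$, with a vector $y_0$ and scalars $y_i=\log\theta_i$. Let $\mathcal M$ be the family of product laws
$$
y_0\sim\mathcal N(m_0,\Sigma),\qquad \theta_i\sim\mathrm{Gamma}(a_i,b_i),\quad i=1,\dots,n.
$$
Either part may be absent. The density of $y_i$ is proportional to $\exp(a_iy_i-b_ie^{y_i})$.

### 3.3 Variational Parameters and Convexity

Adding a linear function to $V$ preserves its convexity. A parameterization that makes $\mathcal L$ convex for all convex $V$ must therefore make $\mathbb E_qy$ affine. This rules out both $(a,b)$ and $(\log a,\log b)$.

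With $\psi$ the digamma function, we use the coordinates $(m,\Sigma,s)$, where
$$
m=\mathbb E_qy,\qquad s_i=\psi(a_i)\in\mathbb R.
$$
Since $\log b_i=s_i-m_i$, the pairs $(m_i,s_i)$ and $(m_i,\log b_i)$ are linearly equivalent. A *line* in $\mathcal M$ is a curve
$$
\tau\mapsto\big(m+\tau\dot m,\ Ce^{2\tau A}C^\top,\ s+\tau\dot s\big),\qquad\tau\in\mathbb R, \tag{3}
$$
with $C$ invertible and $A=\operatorname{diag}(\alpha_j)$. Lines are the geodesics of the product of the Euclidean metric on $(m,s)$ and the affine-invariant metric on $\Sigma$. Any two points lie on a line.

A family $\mathcal Q\subseteq\mathcal M$ is *admissible* if it is a closed submanifold that contains the line through any two of its points. Examples are $\mathcal M$ itself and the subfamilies with diagonal, block-diagonal or Kronecker-factored covariance. One may also tie Gamma rates to each other or to diagonal Gaussian precisions, since these constraints are linear in $m$, $s$ and the log-variances.

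## 4 Assumptions

**Assumption 1 (Log-concavity).** $V:\mathbb R^d\to\mathbb R$ is convex and $\int e^{-V}<\infty$.

**Assumption 2 (Growth).** For some $p>0$,
$$
|V(y)|\le p\,(1+|y|)^p\,e^{p|y_0|}\prod_{i=1}^n(1+e^{y_i})^p .
$$

Assumption 2 makes $\mathcal L$ finite and, by dominated convergence, smooth on $\mathcal M$. The next assumption is used only for the explicit rates.

**Assumption 3 (Smooth likelihood).** There is no Gaussian part, and $V(y)=\sum_i\beta_ie^{y_i}+\ell(y)$. Here $\ell\in C^2$ satisfies $\delta I\preceq\nabla^2\ell\preceq MI$, with $\delta,\beta_i\ge0$ and $\delta+\beta_i>0$.

The case $\beta=0$ gives the curvature conditions of Kumar et al. (2025). The case $\delta=0$ allows Gamma priors with a merely convex likelihood term.

**Examples.** In the Bradley–Terry model, player $i$ beats player $j$ with probability $\theta_i/(\theta_i+\theta_j)$. Such a game adds $\log(e^{y_i}+e^{y_j})-y_i$ to $V$. With Gamma priors (Caron & Doucet, 2012), all three assumptions hold, and one can take $M$ to be half the largest number of games played by one player. Assumptions 1 and 2 also hold for Poisson regression with rates $\theta_i\theta_je^{z^\top y_0}$, Gamma random effects and a Gaussian prior on $y_0$.

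## 5 Analysis

Appendix A collects the Gamma calculations. Appendix B proves Lemma 1 and Theorems 1–3, and Appendix C proves Theorem 4.

### 5.1 Convexity of the Objective

**Lemma 1 (Expected loss).** Let $V$ be convex and satisfy Assumption 2. Then $\mathbb E_qV$ is convex along every line. At fixed $m$ and $\Sigma$, it is nonincreasing in each $s_i$.

The proof writes a log-Gamma variable as a linear combination of infinitely many fixed, identically distributed noise variables. The coefficients play the role of the square root of the covariance. They need not be convex in $s$ individually, but their partial sums are, and by symmetry this is enough.

**Theorem 1 (No spurious stationary points).** Under Assumptions 1 and 2, $\mathcal L$ has compact sublevel sets in $\mathcal M$ and a strictly positive second derivative along every nonconstant line. On every admissible family it has exactly one stationary point $q_*$, which is the global minimizer.

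### 5.2 Convergence of the Flow and of NGD

**Theorem 2 (Global convergence).** Let Assumptions 1 and 2 hold, let $\mathcal Q$ be admissible, and let $q_0\in\mathcal Q$. There is $c\in(0,1)$, depending on the problem and on $q_0$, such that:

1. The NG flow exists for all $t\ge0$ and satisfies $\Delta(q_t)\le e^{-ct}\Delta(q_0)$.
2. NGD with backtracking satisfies $\Delta(q_t)\le(1-c)^t\Delta(q_0)$. Every sufficiently small constant step size also gives linear convergence.

Suppose in addition that $V+\kappa_*^{-1}\log q_*$ is convex for some $\kappa_*\ge1$. Then $\mathrm{KL}(q\|q_*)\le\kappa_*\Delta(q)$ on $\mathcal Q$, and the flow satisfies
$$
\limsup_{t\to\infty}t^{-1}\log\Delta(q_t)\le-2/\kappa_* .
$$

For Gamma factors, Gamma priors with rates $\beta_i$, and any convex likelihood term, one can take $\kappa_*=\max\{1,\max_ib_i^*/\beta_i\}$.

### 5.3 Explicit Rates

Under Assumption 3, let $(a^*,b^*)$ be the optimal parameters, $(a^0,b^0)$ the initial ones, and $\Delta_0=\Delta(q_0)$. Define
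$$
\delta_i=\delta+\beta_i\,\mathbb E_{q_*}\theta_i,\qquad
\kappa=1+\frac{M}{\min_i\delta_i},\qquad
R=M+\max_i\frac{a_i^0}{a_i^*}+\kappa(1+\Delta_0).
$$

**Theorem 3 (Complexity).** Let Assumptions 1 and 3 hold, let $\mathcal Q=\mathcal M$, and let $b_i^0\ge\beta_i$ for all $i$. For $0<\varepsilon<\Delta_0$, the NG flow reaches $\Delta\le\varepsilon$ within time
$$
C\big(R^4+\kappa\log(\Delta_0/\varepsilon)\big).
$$
Update (2) with backtracking does so within
$$
C\big(R^7+\kappa^2\log(\Delta_0/\varepsilon)\big)
$$
steps. The constant $C$ depends only on a positive lower bound for the optimal shapes $a_i^*$. It is absolute if $\delta\ge1$.

The dimension does not appear explicitly. The factors $\kappa$ and $\kappa^2$ have the same form as in the global Gaussian bounds of Lai & Chen (2026). We have not optimized the burn-in terms.

### 5.4 No Other Conjugate Family Works

A *trap* is a compact set $\mathcal K$ of variational parameters with
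$$
\inf\mathcal L<\min_{\mathcal K}\mathcal L<\min_{\partial\mathcal K}\mathcal L .
$$
A trap contains a local minimum that is not global. It also contains an open set of initializations from which the NG flow never leaves $\mathcal K$.

Call $V$ a *test potential* if it is convex on $(\mathbb R^k)^n$, has polynomial growth, and tends to infinity at infinity. The corresponding target is proportional to $e^{-V}$ on $D^n$.

**Theorem 4 (Classification).** For $U$ as in Section 2, the following are equivalent.

1. For every $n$ and every test potential, every local minimum of $\mathcal L$ on $\mathcal Q_U^{\otimes n}$ is global.
2. For every $n$ and every test potential, the NG flow on $\mathcal Q_U^{\otimes n}$ satisfies $\Delta(q_t)\to0$ from every initialization.
3. $D=\mathbb R^k$ and, up to an invertible affine change of variables and an added affine function,
$$
U(y)=\sum_{j\le k_0}\tfrac12y_j^2+\sum_{j>k_0}e^{y_j}\qquad\text{for some }0\le k_0\le k.
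$$

If statement 3 fails, some test potential has a trap for $n=2$.

The Beta and Dirichlet families fail statement 3 because their $U$ grows only linearly. The Wishart and normal–Wishart families fail it because $D\ne\mathbb R^k$. The case $U(y)=-\log y$ shows that, for Gamma factors, log-concavity in $\theta$ cannot replace log-concavity in $\log\theta$.

A trap survives adding a small multiple of $|y|^2$ to $V$, so strong log-concavity does not help. Taking $N$ independent copies of a counterexample gives at least $2^N$ local minima, some with a gap proportional to $N$.

## 6 Related Works

**Convergence analysis.** Convexity in square-root coordinates appears in Challis & Barber (2013) and was developed for location-scale families by Domke (2020). Kumar et al. (2025) and Lai & Chen (2026) use it for Gaussian NGD. The latter also give stochastic guarantees and sharp local rates, which are quantitatively stronger than Theorem 2 for full Gaussians. Wu & Gardner (2024) analyze stochastic NGD for conjugate models. Guilmeau et al. (2026) analyze projected stochastic NGD for exponential families under additional assumptions. Mean-field VI over *all* product measures has a unique optimum for strongly log-concave targets (Lacker et al., 2024). Theorem 4 shows that restricting the factors to a conjugate family usually creates spurious local minima.

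**Non-Gaussian and structured families.** Gamma approximations for non-conjugate models are used by Knowles (2015) and Khan & Lin (2017). Kronecker-factored natural-gradient VI is due to Zhang et al. (2018). The use of geodesic convexity for Kronecker structure goes back to work on covariance estimation (Wiesel, 2012).

**Tools.** The series for a log-Gamma variable is classical; see Gordon (1994). Comparing linear combinations of exchangeable variables by majorization is due to Marshall & Proschan (1965). For one Gamma factor with fixed rate, the convexity in Lemma 1 is a case of Shaked's (1980) result for one-parameter exponential families. Theorem 4 is reminiscent of Ferguson's (1962) characterization of the normal and log-Gamma laws as the one-parameter exponential families that are location families. Our theorem assumes no translation invariance, and its proof does not use that result.

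## 7 Discussion and Conclusion

Among conjugate families, global convergence of natural-gradient VI on all log-concave targets holds exactly for products of Gaussians and Gammas. For the other families the obstruction lies in the objective, so no reparameterization can remove it.

Our convergence results use exact expectations, and the explicit rates cover only Gamma factors. The classification concerns the families (1) and log-concavity in their canonical parameter. It leaves room for Dirichlet or Wishart guarantees on smaller classes of targets. Theorem 1 does not depend on the algorithm, so it also offers a starting point for analyzing stochastic methods with Gamma factors.

## References

- S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.
- F. Caron and A. Doucet. Efficient Bayesian inference for generalized Bradley–Terry models. *J. Comput. Graph. Statist.*, 2012.
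- E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.
- P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.*, 1979.
- J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
- T. S. Ferguson. Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.*, 1962.
- L. Gordon. A stochastic approach to the gamma function. *Amer. Math. Monthly*, 1994.
- T. Guilmeau, H. Hendrikx and F. Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683, 2026.
- M. E. Khan and W. Lin. Conjugate-computation variational inference. *AISTATS*, 2017.
- M. E. Khan and H. Rue. The Bayesian learning rule. *JMLR*, 2023.
- D. A. Knowles. Stochastic gradient variational Bayes for gamma approximating distributions. arXiv:1509.01631, 2015.
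- N. Kumar, T. Möllenhoff, M. E. Khan and A. Lucchi. Optimization guarantees for square-root natural-gradient variational inference. *TMLR*, 2025.
- D. Lacker, S. Mukherjee and L. C. Yeung. Mean field approximations via log-concavity. *IMRN*, 2024.
- Z. Lai and Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
- A. W. Marshall and F. Proschan. An inequality for convex functions involving majorization. *J. Math. Anal. Appl.*, 1965.
- T. Salimans and D. A. Knowles. Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis*, 2013.
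- M. Shaked. On mixtures from exponential families. *J. R. Stat. Soc. B*, 1980.
- S. Sklaviadis, W. Lin, A. Martins, M. Figueiredo, T. Möllenhoff and M. E. Khan. The Bayesian learning rule beyond KL geometry. arXiv:2610.31308, 2026.
- F. Sun, I. Fatkhullin and N. He. Natural gradient VI: Guarantees for non-conjugate models. arXiv:2510.19163, 2025.
- A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 2012.
- K. Wu and J. R. Gardner. Understanding stochastic natural gradient variational inference. arXiv:2406.01870, 2024.
- G. Zhang, S. Sun, D. Duvenaud and R. Grosse. Noisy natural gradient as variational inference. *ICML*, 2018.

## A Gradient Calculations

We consider one Gamma factor. Primes denote derivatives in $a$, and subscripts $s$ denote derivatives in $s=\psi(a)$. In this appendix, $\asymp$, $\lesssim$ and $O(\cdot)$ hide absolute constants.

### A.1 Moments and Entropy

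Let $\zeta_r=\sum_{k\ge0}(a+k)^{-r}$, so that $\psi'=\zeta_2$, $\psi''=-2\zeta_3$ and $\psi'''=6\zeta_4$. Comparison with an integral gives $\zeta_r\asymp(1+a)a^{-r}$ for $r=2,3,4$.

We also have $a\psi'(a)=\int_0^\infty e^{-u}f(u/a)\,du$ with $f(t)=t/(1-e^{-t})$. Since $f(0)=1$ and $\frac12<f'<1$ on $(0,\infty)$,
$$
\frac1{2a}<a\psi'-1<\frac1a,\qquad \frac1{2a^2}<-(a\psi')'<\frac1{a^2}. \tag{4}
$$

Define
$$
w=\psi'(a),\qquad j=\log a-\psi(a),\qquad \eta=a\psi(a)-a-\log\Gamma(a),\qquad g=a-1/\psi'(a).
$$
Then $\operatorname{Var}y=w$, $\bar\theta:=\mathbb E\theta=a/b=e^{m+j}$, and $\mathcal H=\eta$. Using (4) and $\zeta_3^2\le\zeta_2\zeta_4$, we obtain
$$
\begin{aligned}
-w_s&=\frac{2\zeta_3}{\zeta_2}\asymp\frac1a, &
w_{ss}&=\frac{6\zeta_4\zeta_2-4\zeta_3^2}{\zeta_2^3}\asymp\frac1{1+a},\\
-j_s&=1-\frac1{a\psi'}\asymp\frac1{1+a}, &
j_{ss}&=\frac{-(a\psi')'}{a^2\psi'^3}\asymp\frac{a^2}{(1+a)^3},\\
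\eta_s&=g\asymp\frac a{1+a}, &
\eta_{ss}&=\frac{\psi'^2+\psi''}{\psi'^3}>0 .
\end{aligned}\tag{5}
$$
The last inequality is known and has a short proof. The function $P=\psi'^2+\psi''$ tends to zero at infinity, and by (4),
$$
P(a)-P(a+1)=\frac2{a^2}\Big(\psi'(a)-\frac1a-\frac1{2a^2}\Big)>0.
$$
Equation (4) also gives $j''=O(a^{-3})$.

### A.2 Series Representation

Let $\xi_k=1-E_k$, where the $E_k$ are independent standard exponential variables. Then
$$
y\overset{d}{=}m+\sum_{k\ge0}\sigma_k(s)\,\xi_k,\qquad\sigma_k(s)=\frac1{a+k}. \tag{6}
$$
The series converges almost surely and in $L^2$. By the Weierstrass product, its moment generating function is
$$
\prod_{k\ge0}\frac{e^{t/(a+k)}}{1+t/(a+k)}=\frac{\Gamma(a+t)}{\Gamma(a)}e^{-t\psi(a)},
$$
which is that of $y-m$.

The maps $s\mapsto\log a$, $s\mapsto1/a$ and $s\mapsto\sigma(s)\in\ell^2$ are 1-Lipschitz. Indeed, their derivatives have norms $1/(a\psi')$, $1/(a^2\psi')$ and $\sqrt{\zeta_4}/\zeta_2$.

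### A.3 Fisher Metric and Natural Gradient

For a tangent vector, put $p_a=\dot a/a$ and $p_b=\dot b/b$. Its squared Fisher norm is $a^2\psi'p_a^2-2ap_ap_b+ap_b^2$, which equals
$$
a(p_a-p_b)^2+a(a\psi'-1)p_a^2=\frac{\dot m^2}{w}+g\,(\dot s-\dot m)^2\le2a\dot m^2+2g\dot s^2. \tag{7}
$$
Since $\dot s=aw\,p_a$, equations (4), (5) and (7) give
$$
\dot m^2+w_{ss}\dot s^2\lesssim w\,\|(\dot m,\dot s)\|^2, \tag{8}
$$
where $\|\cdot\|$ is the Fisher norm.

The expectation parameter dual to $(a,b)$ is $(m,-\bar\theta)$. Hence the flow is $(\dot a,\dot b)=(\hat a-a,\hat b-b)$, and update (2) is
$$
(a,b)\leftarrow(1-\rho)(a,b)+\rho(\hat a,\hat b),
$$
where $(-\hat a,\hat b)$ is the gradient of $\mathbb EV$ in $(m,\bar\theta)$. Under Assumption 3, the chain rule gives
$$
\hat b_i=\beta_i+h_i/\bar\theta_i,\qquad\hat a_i=h_i-\mathbb E\,\partial_i\ell,\qquad h_i:=\frac{\partial_{s_i}\mathbb E\ell}{j_s(s_i)}. \tag{9}
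$$

## B Analysis Proofs

We use two standard facts.

**(F1)** Let $u,v\in\mathbb R_+^N$ be sorted in decreasing order, with $\sum_{k<r}u_k\le\sum_{k<r}v_k$ for every $r$. Then $\Phi(u)\le\Phi(v)$ for every symmetric, convex, coordinatewise nondecreasing $\Phi$ on $\mathbb R_+^N$ (Marshall et al., 2011, Chapter 3).

**(F2)** A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$ (Lovász & Vempala, 2007, Lemma 5.5). Consequently $\mathcal H\le-\frac12\log v$ and $\mathbb E|y|\ge\sqrt v/4$.

### B.1 Proof of Lemma 1

The expectation of an affine function is affine along lines and does not depend on $s$. After subtracting an affine minorant, we may assume $V\ge0$.

Fix a line (3). Let $C_j$ be the columns of $C$, viewed in $\mathbb R^d$, and let $e_i$ be the coordinate vector of $y_i$. Take mutually independent standard normals $z_j$ and variables $\xi_{ik}$ as in (6). For nonnegative $u$ and $\sigma^i$, define
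$$
\Phi_N(m,u,\sigma^1,\dots,\sigma^n)=\mathbb E\,V\Big(m+\sum_ju_jz_jC_j+\sum_ie_i\sum_{k<N}\sigma^i_k\xi_{ik}\Big).
$$
This function is finite, jointly convex, and symmetric in the entries of each $\sigma^i$. As a function of any single $u_j$ or $\sigma_k^i$, it is convex and, by Jensen's inequality, smallest at zero. It is therefore nondecreasing in each of these variables.

The partial sums of $\sigma(s)$ satisfy
$$
\sum_{k<r}\sigma_k(s)=\psi(a+r)-\psi(a),\qquad
\frac d{ds}\sum_{k<r}\sigma_k(s)=\frac{\psi'(a+r)}{\psi'(a)}-1.
$$
The function $\psi'$ is log-convex, being a sum of log-convex functions. Thus $\psi'(a+r)/\psi'(a)$ is nondecreasing in $a$, and every partial sum is convex in $s$.

Let $X(\tau)$ be the argument of $\Phi_N$ along the line, so that $u_j=e^{\tau\alpha_j}$ and $\sigma^i_k=\sigma_k(s_i+\tau\dot s_i)$. Compare $X(\frac{\tau_0+\tau_1}2)$ with $\frac12(X(\tau_0)+X(\tau_1))$. Their $m$ components agree. Each $u_j$, and each partial sum of each $\sigma^i$, is no larger in the first than in the second. All the vectors $\sigma^i$ involved are sorted. By monotonicity, (F1) and joint convexity,
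$$
\Phi_N\Big(X\big(\tfrac{\tau_0+\tau_1}2\big)\Big)\le\Phi_N\Big(\tfrac{X(\tau_0)+X(\tau_1)}2\Big)\le\tfrac12\Phi_N(X(\tau_0))+\tfrac12\Phi_N(X(\tau_1)).
$$

Conditional Jensen gives $\Phi_N(X(\tau))\le\mathbb E_{q_\tau}V$. Together with Fatou's lemma, this shows that $\Phi_N(X(\tau))\to\mathbb E_{q_\tau}V$. The limit is continuous and midpoint convex, hence convex. It is nonincreasing in $s_i$ because every $\sigma_k$ is. ∎

### B.2 Proof of Theorem 1

*Compactness.* Assumption 1 implies $V(y)\ge c|y|-c'$ for some $c>0$. Let $\Omega=\operatorname{diag}(\Sigma,\psi'(a_1),\dots,\psi'(a_n))$ be the covariance of $q$. Jensen's inequality, (F2) and the Gaussian maximum-entropy bound give
$$
\mathcal L(q)\ge c\max\big\{|m|,\tfrac14\|\Omega\|_{\rm op}^{1/2}\big\}-\tfrac12\log\det(2\pi e\,\Omega)-c'.
$$
On a sublevel set, $m$, $\Omega$ and $\Omega^{-1}$ are therefore bounded. Since $\psi'$ is a homeomorphism of $(0,\infty)$, the set is compact.

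*Positive curvature.* Along a line, the Gaussian part of $\mathcal H$ is affine and the Gamma part is $\sum_i\eta(s_i)$. If $\dot s\ne0$, then Lemma 1 and $\eta_{ss}>0$ give the claim.

Suppose $\dot s=0$. Write $\mathbb E_qV=\Phi(m,u)$, where $\Sigma=C\operatorname{diag}(u_j^2)C^\top$. The function $\Phi$ is smooth and jointly convex for $u>0$. Choose $C$ so that the point of interest has $u=\mathbf 1$, and let $W=\nabla_m^2\Phi$.

For $v\ne0$, integration by parts gives $v^\top Wv=\int q\,d(\partial_v^2V)$, where the distributional derivative $\partial_v^2V$ is a nonnegative measure. This is justified by cutoffs, since $Vq$, $V\nabla q$ and $V\nabla^2q$ are integrable. The measure is nonzero, because otherwise $V$ would be affine in direction $v$ and $e^{-V}$ would not be integrable. As $q>0$ everywhere, $W\succ0$.

The heat equation gives $\partial_{u_j}\Phi=C_j^\top WC_j$ at $u=\mathbf 1$. Hence
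$$
\frac{d^2}{d\tau^2}\mathbb E_qV=\nabla^2\Phi[(\dot m,\alpha),(\dot m,\alpha)]+\sum_j\alpha_j^2\,C_j^\top WC_j .
$$
This is positive if $\alpha\ne0$. If $\alpha=0$, it equals $\dot m^\top W\dot m>0$.

An admissible family is closed, so it contains a minimizer. Strict convexity along lines excludes any other stationary point. ∎

### B.3 Proof of Theorem 2

The set $\mathcal S=\{q\in\mathcal Q:\mathcal L(q)\le\mathcal L(q_0)\}$ is compact and contains the segment between any two of its points. By Theorem 1 and compactness, the second derivative of $\mathcal L$ along unit-speed lines is at least some $\nu>0$ on $\mathcal S$. Expanding along the segment from $q$ to $q_*$ gives $\Delta\le|d\mathcal L|^2/(2\nu)$ in the product metric.

The product and Fisher metrics are equivalent on $\mathcal S$. Hence $G^2\ge c_1\Delta$ on $\mathcal S$ for some $c_1>0$. The flow stays in $\mathcal S$, so it exists for all time, and statement 1 follows.

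Taylor expansion of the retraction, uniformly on $\mathcal S$, shows that a step of size $\rho\le\rho_0$ is valid and changes $\mathcal L$ by at most $-\rho G^2+c_2\rho^2G^2$. After decreasing $\rho_0$, we may assume that $\rho_0\le1$ and that every such step passes the backtracking test. Backtracking then accepts some $\rho\ge\rho_0/2$. Every step that passes the test stays in $\mathcal S$ and multiplies $\Delta$ by at most $1-c_1\rho/4$. This proves statement 2.

For the last claim, write
$$
\mathcal L(q)-\kappa_*^{-1}\mathrm{KL}(q\|q_*)=\mathbb E_q\big[V+\kappa_*^{-1}\log q_*\big]+(1-\kappa_*^{-1})\mathcal H(q).
$$
The right side is convex along lines, and the left side is stationary on $\mathcal Q$ at $q_*$. So $q_*$ minimizes it, which gives $\mathrm{KL}(q\|q_*)\le\kappa_*\Delta(q)$.

In particular, the Hessian of $\mathcal L$ at $q_*$ is at least $\kappa_*^{-1}$ times the Fisher metric. Therefore $\liminf_{q\to q_*}G^2/\Delta\ge2/\kappa_*$. Since $q_t\to q_*$, the asymptotic rate follows. ∎

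### B.4 Proof of Theorem 3

Hidden constants may now depend on a lower bound for the $a_i^*$. Write $x=(m,s)$ and define
$$
|x|_*^2=\sum_i(a_i^*m_i^2+s_i^2),\qquad r=|x-x_*|_*,\qquad K=\max\{1,\max_ia_i/a_i^*\}.
$$

**Step 1: the natural gradient.** Apply the monotonicity in Lemma 1 to the convex functions $\ell-\frac\delta2|y|^2$ and $\frac M2|y|^2-\ell$. This places $h_i$ between $\delta w_s/(2j_s)$ and $Mw_s/(2j_s)$. By (5), with absolute constants,
$$
\delta\lesssim h_i\lesssim M(1+1/a_i). \tag{10}
$$
By (9), $\hat b_i\ge\beta_i$. Hence $b_i\ge\beta_i$ holds at the optimum and is preserved by both dynamics. It also holds on segments between such points, since $\log b_i$ is linear in $x$.

At the optimum $\hat b=b$, so $a_i^*=\beta_i\bar\theta_i^*+h_i^*$. Thus
$$
\delta_i\lesssim a_i^*\lesssim\kappa\delta_i,\qquad M/a_i^*\lesssim\kappa. \tag{11}
$$
The first constant is absolute, which justifies the last sentence of the theorem.

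**Step 2: the Hessian.** Applying the convexity in Lemma 1 to the same two functions bounds $\nabla_x^2\mathbb E\ell[\dot x,\dot x]$ between $\delta$ and $M$ times $\sum_i(\dot m_i^2+\frac12w_{ss}\dot s_i^2)$. Also,
$$
\nabla_x^2\bar\theta_i[\dot x,\dot x]=\bar\theta_i\big[(\dot m_i+j_s\dot s_i)^2+j_{ss}\dot s_i^2\big].
$$
If $r\le1$, then $a_i\asymp a_i^*$, $\bar\theta_i\asymp\bar\theta_i^*$, and $j_s^2\lesssim j_{ss}\asymp w_{ss}\asymp1/a_i^*$. With (11), this gives
$$
\nabla_x^2\mathcal L[\dot x,\dot x]\gtrsim\sum_i\delta_i\big(\dot m_i^2+\dot s_i^2/a_i^*\big)\gtrsim\kappa^{-1}|\dot x|_*^2\qquad(r\le1). \tag{12}
$$

For an upper bound, fix $q$. Up to a constant, $\mathrm{KL}(\tilde q\|q)=\sum_i[\eta(\tilde s_i)+b_i\mathbb E_{\tilde q}\theta_i-a_i\tilde m_i]$, and its Hessian at $\tilde q=q$ is the Fisher metric. Since $\bar\theta_i$ is convex in $x$, the Hessian of $\sum_i(\eta(s_i)+\beta_i\bar\theta_i)$ is at most the Fisher metric wherever $b\ge\beta$. At such points, (8) gives
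$$
\nabla_x^2\mathcal L[\dot x,\dot x]\lesssim L\|\dot x\|^2,\qquad L:=1+M\max_i\psi'(a_i). \tag{13}
$$

**Step 3: gradient domination.** By (12) and convexity, $\Delta\gtrsim\kappa^{-1}\min\{r^2,r\}$ everywhere. By convexity and (7), $\Delta\le G\|x-x_*\|\lesssim G\sqrt K\,r$. Therefore
$$
G^2\gtrsim\Delta/\kappa\quad(r\le1),\qquad G^2\gtrsim1/(\kappa^2K)\quad(r>1). \tag{14}
$$

**Step 4: bounds along the trajectory.** Both dynamics decrease $\Delta$, so $r\lesssim1+\kappa\Delta_0\le R$. The Lipschitz bounds in Appendix A.2 give
$$
\Lambda:=1+\max_i1/a_i\lesssim R.
$$
Couple $q$ and $q_*$ by using the same noise in (6). Then $\mathbb E|y-y_*|^2\le|x-x_*|^2\lesssim R^2$, so $|\mathbb E_q\nabla\ell-\mathbb E_{q_*}\nabla\ell|\lesssim MR$.

Since $a_i^*=h_i^*-\mathbb E_{q_*}\partial_i\ell$ and $h_i^*\ge0$, equations (9)–(11) give
$$
\hat a_i\le a_i^*+O(MR)\lesssim\kappa R\,a_i^* .
$$
Both dynamics move $a_i$ toward $\hat a_i$ without passing it. Hence $K\lesssim\kappa R$ throughout.

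**Step 5: the flow.** By (14), the total time spent in $\{r>1\}$ is $O(\Delta_0\kappa^3R)=O(R^4)$. The time spent in $\{r\le1\}$ before $\Delta\le\varepsilon$ is $O(\kappa\log(\Delta_0/\varepsilon))$.

**Step 6: one NGD step.** Let $G_i$ be the Fisher norm of the $i$th block of the natural gradient, so that $G^2=\sum_iG_i^2$. In that block, the update is $a(\rho)=a(1+\rho p_a)$ and $b(\rho)=b(1+\rho p_b)$. By (4) and (7),
$$
|p_a|\le\sqrt2\,G_i,\qquad|p_a-p_b|\le G_i/\sqrt a,\qquad|p_b|\lesssim\sqrt\Lambda\,G_i.
$$
Suppose $\rho\le1$ and $\rho\sqrt\Lambda\,G$ is below a small constant. Then $a$ and $b$ change by at most a factor of two. Differentiate $m=\log(a/b)-j$ and $s=\psi(a)$ twice in $\rho$:
$$
|\partial_\rho^2m|\lesssim|p_a-p_b|\,(|p_a|+|p_b|)+\frac{p_a^2}{a}\lesssim\sqrt{\Lambda/a}\;G_i^2,
\qquad
|\partial_\rho^2s|\lesssim\Big(1+\frac1a\Big)G_i^2.
$$
By (7), it follows that
$$
\|x(\rho)-x+\rho\operatorname{grad}\mathcal L\|\lesssim\rho^2\sqrt\Lambda\,G^2 .
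$$
On the segment from $x$ to $x(\rho)$, the Fisher metric and $L$ change by bounded factors. Thus (13) gives
$$
\mathcal L(x(\rho))\le\mathcal L(x)-\rho G^2+O\big(\rho^2G^2(L+\sqrt\Lambda\,G)\big).
$$
Backtracking therefore decreases $\mathcal L$ by at least a constant times
$$
\frac{G^2}{L+\sqrt\Lambda\,G}, \tag{15}
$$
which is increasing in $G$.

**Step 7: counting steps.** If $r\le1$, then $L\lesssim\kappa$ and $\Lambda\lesssim1$, and (13) gives $\Delta\lesssim\kappa$. By (14) and (15), the decrease is $\gtrsim\Delta/\kappa^2$.

If $r>1$, then $L\lesssim1+MR^2\lesssim R^3$ and $G^2\gtrsim1/(\kappa^3R)$. The decrease is then $\gtrsim1/(\kappa^3R^4)$, so there are $O(\Delta_0\kappa^3R^4)=O(R^7)$ such steps. Adding the two counts completes the proof. ∎

## C Proof of Theorem 4

Suppose statement 3 holds. After the affine change of variables, $\mathcal Q_U^{\otimes n}$ is a family of diagonal Gaussians and Gammas whose precisions and rates are tied within each block. It is admissible, so Theorems 1 and 2 give statements 1 and 2.

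A trap contradicts both of these statements. It remains to show that statement 3 holds if no test potential has a trap for $n=2$. We use targets concentrated in a narrow straight valley. A change in the shape of the approximation along the valley creates an effective potential, which must then be convex.

Write $y,y'$ for the two blocks, and $(x,b)$, $(x',b')$ for their parameters in (1).

### C.1 From a Nonconvex Effective Potential to a Trap

**Lemma 2.** Let $I\subset\mathbb R^k$ and $\Xi\subset\mathbb R^{k+2}$ be closed balls, and let $\varphi:I\to\mathbb R$ be continuous. For each small $\epsilon>0$, let $(t,\xi)$ be coordinates on an open part of $\mathcal Q_U^{\otimes2}$, with range containing $I\times\Xi$.

Suppose that for every convex, Lipschitz, coercive $\chi:\mathbb R^k\to\mathbb R$ there are test potentials $V_\epsilon$, constants $c_\epsilon$, and $r_\epsilon>0$ with the following property. The functions $F_\epsilon=(\mathcal L-c_\epsilon)/r_\epsilon$ satisfy, uniformly in $t\in I$ and for some $c>0$,
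$$
\min_{\xi\in\Xi}F_\epsilon(t,\xi)\to\varphi(t)+\chi(t),\qquad
\min_{\xi\in\partial\Xi}F_\epsilon(t,\xi)\ge\varphi(t)+\chi(t)+c-o(1).
$$
If $\varphi$ is not convex, then some test potential has a trap.

*Proof.* There are a segment $J=[t_1,t_2]$ in the interior of $I$, a point $t_0$ inside $J$, and an affine function $l$, such that $\varphi+l$ is larger at $t_0$ than at both endpoints. The hyperplane through $t_0$ orthogonal to $J$ splits $I$ into closed parts $I_1$ and $I_2$.

Let $v_i=\min_{J\cap I_i}(\varphi+l)$, so that $v_i<(\varphi+l)(t_0)$. By slightly changing the slope of $l$ along $J$, we may assume $v_1\ne v_2$.

Take $\chi=l+N\operatorname{dist}(\cdot,J)$. As $N\to\infty$, the minimum of $\varphi+\chi$ over $I_i$ tends to $v_i$, and its minimum over $\partial I_i$ tends to $(\varphi+l)(t_0)$. Fix a large $N$, which also makes $\chi$ coercive, and then a small $\epsilon$.

On each cell $I_i\times\Xi$, the minimum of $F_\epsilon$ is strictly below its minimum on the boundary. The minima of the two cells differ. The cell with the larger minimum is a trap. ∎

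In particular, the hypothesis holds if $\mathcal L-c_\epsilon\to F(t,\xi)+\chi(t)$ locally uniformly, where $F$ is continuous and is coercive in $\xi$ uniformly over $I$. One takes $r_\epsilon=1$, $\varphi=\min_\xi F$, and $\Xi$ large.

**Laplace limits.** Below, each factor is centered at its mode and rescaled by a factor of order $1/\epsilon$. Its rescaled potential is convex, has minimum zero at the origin, and converges locally uniformly to a coercive limit. It is therefore at least $c|z|-c'$, uniformly for small $\epsilon$ and for parameters in compact sets. We set it to $+\infty$ outside the rescaled domain. Dominated convergence then gives uniform convergence of moments and entropy.

For a first-order expansion, we use Taylor's formula on $|z|\le\epsilon^{-1/10}$. By the same lower bound, the remaining region contributes less than any power of $\epsilon$.

### C.2 Dimension $k\ge2$

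Fix $B\succ0$ and a ball $I\subset D$. Use
$$
V_\epsilon=\frac{(y-y')^\top B(y-y')}{2\epsilon^2}+\chi(y'),\qquad
x'=t,\quad x=t+\epsilon u,\quad b=\frac1{\epsilon^2v},\quad b'=\frac1{\epsilon^2v'},
$$
with $\xi=(u,\log v,\log v')$. Put $H=\nabla^2U(t)$. Then $(y-x)/\epsilon$ tends to $\mathcal N(0,vH^{-1})$, and similarly for $y'$. Up to a constant, $\mathcal L+2k\log\epsilon$ tends to
$$
\tfrac12u^\top Bu+\tfrac{v+v'}2\operatorname{tr}(BH^{-1})-\tfrac k2\log(vv')+\log\det H+\chi(t).
$$
Minimizing over $\xi$ gives, up to a constant,
$$
\varphi(t)=k\log\operatorname{tr}(BS(t)),\qquad S=(\det\nabla^2U)^{1/k}(\nabla^2U)^{-1},\qquad\det S=1.
$$
Since there are no traps, Lemma 2 shows that $\varphi$ is convex. Letting $B\to zz^\top$, we find that $\log(z^\top Sz)$ is convex on $D$ for every $z\ne0$.

*A differential equation for $S$.* Restrict $S$ to a straight line and fix a point on it. After a constant congruence, $S$ is the identity there. Put $X=\dot S$ and $Y=\ddot S-X^2$. Then $\operatorname{tr}Y=0$ because $\det S$ is constant. For unit vectors $z$, convexity gives
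$$
z^\top Yz+\big[\,|Xz|^2-(z^\top Xz)^2\big]\ge0.
$$
The bracket is nonnegative and vanishes on an orthonormal eigenbasis $z_1,\dots,z_k$ of $X$. So the numbers $z_i^\top Yz_i$ are nonnegative and sum to zero, and hence all vanish.

Each $z_i$ now minimizes both the left side and the bracket on the unit sphere. It is therefore a critical point of $z^\top Yz$ on the sphere, with value zero, which gives $Yz_i=0$. Thus $Y=0$. Undoing the congruence gives $\ddot S=\dot SS^{-1}\dot S$. Equivalently, $S^{-1}\dot S$ is constant along every straight line.

*Solving the equation.* Choose affine coordinates in which $0\in D$ and $\nabla^2U(0)$ is the identity. Let $A_i=S^{-1}\partial_iS$. Polarization gives $\partial_iA_j+\partial_jA_i=0$. Thus $\partial_l\partial_iA_j$ is symmetric in $(l,i)$ and antisymmetric in $(i,j)$, so it vanishes.

Direct differentiation gives $\partial_iA_j-\partial_jA_i=-[A_i,A_j]$. Hence $[A_i,A_j]=-2\partial_iA_j$ is constant. Applying $\partial_i$ yields $[A_i,[A_i,A_j]]=0$. At the origin the $A_i$ are symmetric, so
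$$
\|[A_i,A_j]\|_F^2=\operatorname{tr}\big(A_j[A_i,[A_i,A_j]]\big)=0.
$$
Integrating along rays gives $S(y)=\exp(\sum_iy_iA_i(0))$, with commuting symmetric matrices $A_i(0)$. After a rotation of coordinates, $S$ is diagonal and the logarithms of its diagonal entries are linear.

So $\nabla^2U$ is diagonal, which implies $\partial_j\partial_i^2U=0$ for $j\ne i$. Moreover, $\log\partial_i^2U-\log\partial_j^2U$ is linear. Differentiating in $y_i$, for some $j\ne i$, shows that $\partial_i\log\partial_i^2U$ is a constant $\alpha_i$. Therefore $\partial_i^2U=e^{\alpha_iy_i}$.

It follows that $U$ extends smoothly to $\mathbb R^k$, and steepness forces $D=\mathbb R^k$. Rescaling and shifting each coordinate gives statement 3.

### C.3 Dimension One: $U'''/U''$ Is Affine

Let $\gamma=U'''/U''$. Suppose $\gamma''\ne0$ at some point, which we translate to $0$. Let $f(z)=z^4\pm z$, with the sign chosen below, and use
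$$
V_\epsilon=f\Big(\frac{y-2y'}\epsilon\Big)+\epsilon\chi(y').
$$
For $t$ in a small interval $I$ around $0$ and $\xi=(u,\log\sigma,\log\sigma')$, set
$$
x'=t,\qquad x=2t+\epsilon u,\qquad b=\frac1{\epsilon^2\sigma^2U''(x)},\qquad b'=\frac4{\epsilon^2\sigma'^2U''(x')}.
$$

Let $Z=(y-x)/(\epsilon\sigma)$ and $Z'=2(y'-x')/(\epsilon\sigma')$. Then $(y-2y')/\epsilon=u+\sigma Z-\sigma'Z'$. To first order, the densities of $Z$ and $Z'$ relative to the standard normal are
$$
1-\tfrac\epsilon6\sigma\gamma(2t)z^3\qquad\text{and}\qquad1-\tfrac\epsilon{12}\sigma'\gamma(t)z^3.
$$
These corrections are odd, so they do not change the entropy to first order.

Let $z,z'$ be independent standard normals, and put $T=u+\sigma z-\sigma'z'$. Uniformly on compact sets,
$$
\mathcal L+2\log\epsilon=\text{const}+\Psi_0(\xi)+\epsilon\,[\Psi_1(t,\xi)+\chi(t)]+o(\epsilon),
$$
where
$$
\Psi_0=\mathbb Ef(T)-\log(\sigma\sigma'),\qquad
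\Psi_1=-\tfrac{\sigma\gamma(2t)}6\,\mathbb E[f(T)z^3]-\tfrac{\sigma'\gamma(t)}{12}\,\mathbb E[f(T)z'^3].
$$

The function $\Psi_0$ is coercive in $\xi$, strictly convex in $(u,\sigma,\sigma')$, and symmetric in $\sigma,\sigma'$. Its unique minimizer $\xi_*$ has $\sigma=\sigma'=\sigma_*$ and
$$
0=\mathbb Ef'(T)=4u_*^3+24u_*\sigma_*^2\pm1.
$$
So $u_*\ne0$, and its sign is determined by the sign in $f$. At $\xi_*$, Gaussian integration by parts gives
$$
\mathbb E[f(T)z^3]=3\sigma_*\mathbb Ef'(T)+\sigma_*^3\,\mathbb Ef'''(T)=24u_*\sigma_*^3=-\mathbb E[f(T)z'^3].
$$

Take $\Xi$ to be a ball centered at $\xi_*$, and $r_\epsilon=\epsilon$. For a suitable $c_\epsilon$,
$$
F_\epsilon=\frac{\Psi_0-\Psi_0(\xi_*)}{\epsilon}+\Psi_1+\chi+o(1).
$$
Its minimizers in $\xi$ tend to $\xi_*$ uniformly in $t$, and its minimum on $\partial\Xi$ tends to infinity. Lemma 2 therefore applies with
$$
\varphi(t)=\Psi_1(t,\xi_*)=-4u_*\sigma_*^4\big[\gamma(2t)-\tfrac12\gamma(t)\big].
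$$
Here $\varphi''(0)=-14u_*\sigma_*^4\gamma''(0)$, which is negative for one choice of sign. This would give a trap.

Hence $\gamma$ is affine, and $U''$ is the exponential of a polynomial of degree at most two. Steepness forces $D=\mathbb R$.

### C.4 Dimension One: $U'''/U''$ Is Constant

Suppose $\gamma$ is not constant. After a translation, $U''(y)=U''(0)e^{\omega y^2/2}$ with $\omega\ne0$. We now use a long valley:
$$
V_\epsilon=\frac{(y-y')^2}{2\epsilon^2}+\chi(\epsilon y'),\qquad x'=\frac t\epsilon,\qquad x=\frac t\epsilon+\epsilon u.
$$
Set $b=1/(\epsilon^2\sigma^2U''(x))$, $b'=1/(\epsilon^2\sigma'^2U''(x'))$ and $\xi=(u,\log\sigma,\log\sigma')$.

The potential of $(y-x)/\epsilon$ has second derivative
$$
\sigma^{-2}\,\frac{U''(x+\epsilon z)}{U''(x)}\longrightarrow\sigma^{-2}e^{\omega tz}.
$$
Its law therefore tends to
$$
p_{t,\sigma}(z)\propto\exp\Big(-\frac{e^{\omega tz}-1-\omega tz}{(\omega t\sigma)^2}\Big).
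$$
At $t=0$ this is read as $\mathcal N(0,\sigma^2)$. For $t\ne0$ it is a rescaled log-Gamma law of shape $a=(\omega t\sigma)^{-2}$, which is not Gaussian, and its variance is $\sigma^2a\psi'(a)$. In both cases, by (4), the variance $v(t,\sigma)$ satisfies
$$
\sigma^2\le v(t,\sigma)\le\sigma^2+\omega^2t^2\sigma^4. \tag{16}
$$

Let $\bar z(t,\sigma)$ be the mean of $p_{t,\sigma}$, and let $E(t,\sigma)=\frac12v(t,\sigma)+\mathcal H(p_{t,\sigma})$. Both are continuous. Then $\mathcal L+2\log\epsilon$ tends locally uniformly to
$$
\tfrac12\big(u+\bar z(t,\sigma)-\bar z(t,\sigma')\big)^2+E(t,\sigma)+E(t,\sigma')+\chi(t).
$$
The maximum-entropy bound and (F2) give
$$
\tfrac12v-\tfrac12\log(2\pi ev)\le E(t,\sigma)\le\tfrac12v-\tfrac12\log v, \tag{17}
$$
with equality on the left exactly when $t=0$. By (16) and (17), the limit is coercive in $\xi$, uniformly for bounded $t$. Lemma 2 thus applies on every compact interval, with
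$$
\varphi(t)=2\min_\sigma E(t,\sigma).
$$

By (16) and continuity, we can choose $\sigma$ with $v(t,\sigma)=1$. This shows that $\varphi\le1$ on all of $\mathbb R$. On the other hand, the minimum defining $\varphi$ is attained, so the equality case in (17) gives $\varphi(t)>\varphi(0)$ for $t\ne0$.

A convex function on $\mathbb R$ that is bounded above is constant. Hence $\varphi$ fails to be convex on some compact interval, and Lemma 2 gives a trap.

Therefore $\gamma$ is constant and $U''(y)=U''(0)e^{\gamma y}$. This is statement 3 for $k=1$, and the proof is complete. ∎
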